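# Trading Strictness for Minimal Arrival Curves Across a Network of Rate-Latency Servers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server that gives its aggregate input only a min-plus service curve may keep some data of a flow forever. Hamscher, Constantin and Schmitt showed that a minimal arrival curve restores a delay bound. However, the traffic that protects one flow is cross traffic for the others. We ask which delays all flows of a network can secure at once. We consider rate-latency servers under blind multiplexing with arbitrary, possibly cyclic, routing. The answer is governed by the matrix $K$ that records the latency common to each pair of paths.

For concave maximal and compatible minimal arrival curves, the largest worst-case delay is at least an explicit quantity $\zeta$ that depends only on $K$ and the curves at the sources. It is at most $5\zeta$ for infinite service rates, and at most $18\zeta$ if the utilizations along each path, measured at time scale $\zeta$, sum to at most $1/4$. For constant-rate flows and infinite service rates we characterize the optimal factor, a constant $3<\kappa\le 3.04$.

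Whatever arrival curves of positive rate are chosen, deadlines $d$ can be guaranteed only if $\operatorname{diag}(d)-K$ is positive semidefinite. When the flow rates can be chosen freely, this condition is sufficient on source trees, and in every topology the best common deadline lies between $\lambda_{\max}(K)$ and $\kappa\lambda_{\max}(K)$.

## I. Introduction

Network Calculus (NC) derives worst-case delays from bounds on traffic and on service [1]–[3]. Its network analyses under blind multiplexing usually assume *strict* service curves. This applies to pay-multiplexing-only-once (PMOO) bounds [4], to linear programming [5], and to methods for cyclic networks [6]. For FIFO aggregates, Charny and Le Boudec [7] gave a bound that holds in every topology at low utilization.

With a *min-plus* service curve, the residual curve of a flow can be negative. Hamscher, Constantin and Schmitt [8] showed that a delay bound still exists if the flow has a *minimal arrival curve*, because later data push earlier data out. The approach has been carried to tandems [9], feedback systems [10] and stochastic servers [11]. Bouillard [12] disputes the analysis in [10] and proves that sub-additive min-plus curves admit non-negative residual curves. Rate-latency curves with positive latency are not sub-additive, and they are our subject.

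We are not aware of work on the following question: *can all flows of a network replace strictness by minimal arrival curves at the same time, and with what delays?* There are two obstacles. First, a flow that sends more allows the servers to withhold more of the other flows. Second, withheld data can be released as a burst, which allows the next server to withhold still more. Hop-by-hop use of [8] can therefore give bounds that grow exponentially with the depth of the network and diverge on cycles.

Our key idea is to integrate the service guarantee over the whole time that a bit waits, much as in Little's law. The data queued behind the bit sweep out an area that is quadratic in the waiting time. The cross traffic can account only for a linear area. This leads to the following contributions:

- We give a delay bound for arbitrary topologies under a condition on path utilization (Sect. III-A). For the largest delay in the network, it is tight within a factor of 5 for infinite service rates, and of 18 at path utilization at most $1/4$ (Sect. III-B).
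- We find the optimal factor for constant-rate flows and infinite service rates (Sect. III-C).
- We prove a semidefinite condition that all guaranteed deadlines must satisfy. With freely chosen flow rates, it is exact on source trees, and we determine the order of its worst-case gap in general networks (Sect. IV).
- We apply the results to a multistage fabric and to the padding of sporadic flows (Sect. V).

## II. Background

### A. Some Mathematical Background

We write $\wedge$ for the minimum and $[x]^+=\max\{x,0\}$. For a locally integrable $f$, comparing primitives gives

$$\int_0^x\big(f(b+s)-f(a+s)\big)\,ds=\int_a^b\big(f(v+x)-f(v)\big)\,dv. \tag{1}$$

The notation $X\preceq Y$ means that $Y-X$ is positive semidefinite. The next fact is standard Perron–Frobenius theory. It plays the same role here as in wireless power control [13].

**Lemma 1.** *Let $K$ be a symmetric matrix with non-negative entries, and let $d$ be a positive vector. Then $K\preceq\operatorname{diag}(d)$ if and only if some positive vector $r$ satisfies $(Kr)_i\le d_ir_i$ for all $i$.*

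*Proof.* Given $r$, the inequality $2x_ix_k\le x_i^2r_k/r_i+x_k^2r_i/r_k$ yields $x^{\top}Kx\le\sum_ix_i^2(Kr)_i/r_i\le\sum_id_ix_i^2$.

Conversely, the matrix $B_{ik}=K_{ik}/\sqrt{d_id_k}$ has largest eigenvalue at most 1. The Perron vectors of its irreducible blocks form a positive $v$ with $Bv\le v$. Take $r_i=v_i/\sqrt{d_i}$. ∎

### B. Network Calculus Background

A *process* is a finite, non-decreasing, left-continuous function that vanishes on $(-\infty,0]$. We use the token bucket $\gamma_{r,b}$, the rate-latency curve $\beta_{R,T}(t)=R[t-T]^+$, the shift function $\delta_T$ and the min-plus convolution $\otimes$ as in [8].

**Definition 2 (Contract).** A *contract* is a pair $(\underline\alpha,\overline\alpha)$ of finite non-decreasing functions that vanish at 0. A process $A$ *conforms* to it if

$$\underline\alpha(t-s)\le A(t)-A(s)\le\overline\alpha(t-s)\qquad(0\le s\le t).$$

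The contract is *regular* if $\overline\alpha$ is concave and non-zero, and $\underline\alpha$ is itself a conforming process.

In a regular contract, $\underline\alpha$ is super-additive and $\overline\alpha(t)/t$ is non-increasing. Examples are $(\beta_{\underline r,\tau},\gamma_{r,b})$ with $0<\underline r\le r$, and the *constant-rate* contract $\underline\alpha(t)=\overline\alpha(t)=rt$ with $r>0$.

**Definition 3 (Network).** There are finitely many servers and flows. Flow $i$ has a contract $(\underline\alpha_i,\overline\alpha_i)$ and a path $P_i$ of distinct servers. Together, the paths may form cycles. The set of flows at server $j$ is $F_j$.

A *sample path* consists of arrival and departure processes $A_i^j\ge D_i^j$ for $j\in P_i$, the departures from one hop being the arrivals at the next. We write $A_i$ and $D_i$ for the two ends of the path, and $A^j$ and $D^j$ for the sums over $F_j$. Each $A_i$ conforms to its contract, and

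$$D^j\ge A^j\otimes\beta_{R_j,T_j},\qquad R_j\in(0,\infty],\quad T_j\ge0.$$

For $R_j=\infty$ this means $D^j(t)\ge A^j(t-T_j)$, or equivalently

$$A^j(t)-D^j(t)\le A^j(t)-A^j(t-T_j). \tag{2}$$

If all rates are infinite, we speak of a *pure-latency* network. Condition (2) concerns the aggregate only and does not bound the delay of each bit; see [12, Sect. 5.1]. It implies the service guarantee for every finite rate.

Each flow is FIFO. Its *worst-case delay* $\mathrm{WCD}_i$ is the supremum of $t-u$ over all sample paths and all $u\le t$ with $D_i(t)<A_i(u)$, where $\sup\emptyset=0$. We put $\mathrm{WCD}=\max_i\mathrm{WCD}_i$.

**Definition 4 (Shared Latency, Flush Time, Path Utilization).** Let

$$K_{ik}=\sum_{j\in P_i\cap P_k}T_j,\qquad L_i=K_{ii}.$$

For regular contracts, the *flush time* of flow $i$ is

$$\zeta_i=\inf\Big\{g>L_i:\ \underline\alpha_i(g-L_i)\ge\frac1g\sum_{k\ne i}K_{ik}\,\overline\alpha_k(g)\Big\}, \tag{3}$$

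and $\zeta=\max_i\zeta_i$. The *path utilization* at time scale $g>0$ is

$$U(g)=\max_i\sum_{j\in P_i}\sum_{k\in F_j}\frac{\overline\alpha_k(g)}{R_j\,g}.$$

By monotonicity, the inequality in (3) holds for every $g>\zeta_i$, and $U$ is non-increasing. If $\underline\alpha_i\neq0$, then $\underline\alpha_i$ is unbounded and $\zeta_i<\infty$. For token buckets and rate-latency minimal curves, (3) amounts to a quadratic equation. For constant rates,

$$\zeta_i=(Kr)_i/r_i. \tag{4}$$

All these quantities use the arrival curves at the sources only.

## III. Delay Bounds for Arbitrary Topologies

### A. A Network-Wide Delay Bound

We use the time-stopping method [1], [2]. Fix a sample path and a horizon $H>0$, and let

$$w_k=\sup\{t-u:\ u\le t\le H,\ D_k(t)<A_k(u)\}\le H.$$

Left-continuity gives $D_k(s)\ge A_k(s-w_k)$ for $s\le H$. Hence, for $j\in P_k$ and $s\le t\le H$,

$$A_k^j(t)-A_k^j(s)\le A_k(t)-D_k(s)\le\overline\alpha_k(t-s+w_k). \tag{5}$$

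A bound on $w_k$ that is independent of $H$ and of the sample path is a bound on $\mathrm{WCD}_k$.

**Lemma 5 (Area Inequality).** *Let $D_i(t)<A_i(u)$ with $t\le H$ and $x:=t-u-L_i>0$. Put*

$$e=\sum_{j\in P_i}\sum_{k\in F_j}\frac{\overline\alpha_k(x+w_k)}{R_j}.$$

*If $x>e$, then*

$$\int_0^{x-e}\underline\alpha_i(s)\,ds<\sum_{k\ne i}K_{ik}\,\overline\alpha_k(x+w_k).$$

*Proof.* Number the servers of $P_i$ as $1,\dots,p$. Put $u_0=u$ and $u_j=u_{j-1}+T_j$, so that $u_p+x=t$.

We first discard the instants at which a finite rate matters. Let

$$G^j(v)=\inf_{s\le v}\{A^j(s)+R_j(v-s)\},$$

with $G^j=A^j$ if $R_j=\infty$. The service guarantee reads $D^j(v+T_j)\ge G^j(v)$. Call $v$ *busy* for $j$ if $G^j(v)<A^j(v)$. No instant is busy if $R_j=\infty$.

For finite $R_j$, the function $G^j$ is non-decreasing and Lipschitz. Its right derivative at a busy $v$ is $R_j$, since the candidates $s>v$ in the infimum have value at least $A^j(v)$. Moreover,

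$$G^j(v+x)-G^j(v)\le\sup_{s\le v}\{A^j(s+x)-A^j(s)\}.$$

By (5), the busy instants in $[u_{j-1},u_{j-1}+x]$ thus have measure at most $\sum_{k\in F_j}\overline\alpha_k(x+w_k)/R_j$. Let $E$ be the set of $s\in[0,x]$ such that, for every $j$, the instant $u_{j-1}+s$ is not busy for $j$. Then $E$ has measure at least $x-e>0$.

For $s\in E$ we have $D^j(u_j+s)\ge A^j(u_{j-1}+s)$. Using $D_k^j\le A_k^j$ for the other flows, we get

$$D_i^j(u_j+s)\ge A_i^j(u_{j-1}+s)-c_j(s),$$

where

$$c_j(s)=\sum_{k\in F_j\setminus\{i\}}\big(A_k^j(u_j+s)-A_k^j(u_{j-1}+s)\big)\ge0.$$

These inequalities telescope along the path:

$$A_i(u)>D_i(t)\ge D_i(u_p+s)\ge A_i(u+s)-\sum_jc_j(s).$$

Here $u>0$ because $A_i(u)>0$, so $\underline\alpha_i(s)<\sum_jc_j(s)$ on $E$. As $\underline\alpha_i$ is non-decreasing,

$$\int_0^{x-e}\underline\alpha_i\le\int_E\underline\alpha_i<\sum_j\int_0^xc_j\le\sum_jT_j\sum_{k\in F_j\setminus\{i\}}\overline\alpha_k(x+w_k).$$

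The last step uses (1) and (5). Collecting the terms of each flow $k$ proves the claim. ∎

**Theorem 6 (Network-Wide Delay Bound).** *Let all contracts be regular. Let $0<g<\infty$ satisfy $g\ge\zeta$ and $U(g)<1/2$, and put $\theta=1-2U(g)$. Then*

$$\mathrm{WCD}\le\Big(\frac1\theta+\frac4{\theta^2}\Big)g.$$

*Proof.* We may assume $g>\zeta$, since the case $g=\zeta$ follows by a limit from above. Let $w=\max_kw_k$ be attained by flow $i$, and write $w=mg$. There is nothing to prove unless $\theta m>1$. Put

$$c=\frac1g\sum_{k\ne i}K_{ik}\overline\alpha_k(g)\le\underline\alpha_i(g-L_i).$$

Choose pairs $u\le t\le H$ with $D_i(t)<A_i(u)$ and $t-u\to w$. Concavity gives $\overline\alpha_k(x+w_k)\le2m\,\overline\alpha_k(g)$, so $e\le(1-\theta)w$. Since $\theta w>g>L_i$, Lemma 5 applies once $t-u$ is close to $w$. Its strict inequality shows that $c>0$, and in the limit it gives

$$\int_0^{\theta w-L_i}\underline\alpha_i(s)\,ds\le2mgc.$$

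By super-additivity, $\underline\alpha_i(y-L_i)\ge c\lfloor y/g\rfloor$ for $y\ge g$. The integral is therefore at least

$$cg\int_0^{\theta m}\lfloor v\rfloor\,dv\ge cg\,\frac{\theta m(\theta m-1)}2.$$

Hence $\theta(\theta m-1)\le4$, which is the claim. ∎

In particular, all delays are bounded if no minimal arrival curve is zero and the long-term utilizations along each path sum to less than $1/2$.

### B. Tightness of the Delay Bound

**Theorem 7 (Tightness).** *For regular contracts and arbitrary service rates, $\mathrm{WCD}_i\ge\zeta_i$ for every flow $i$. Consequently:*

- *in a pure-latency network, $\zeta\le\mathrm{WCD}\le5\zeta$;*
- *if $0<\zeta<\infty$ and $U(\zeta)\le1/4$, then $\zeta\le\mathrm{WCD}\le18\zeta$.*

*Proof.* The upper bounds follow from Theorem 6. For the lower bound, fix $0<g<\zeta_i$ and put

$$\rho_k=\frac{\overline\alpha_k(g)}g,\qquad c_j=T_j\sum_{k\in F_j\setminus\{i\}}\rho_k,\qquad c=\sum_{j\in P_i}c_j.$$

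For $t\ge0$, choose the arrivals

$$A_i(t)=(\underline\alpha_i(t)+\varepsilon)\wedge\overline\alpha_i(t),\qquad A_k(t)=\rho_kt\wedge\overline\alpha_k(t)\quad(k\ne i).$$

By (3), either $g\le L_i$ or $\underline\alpha_i(g-L_i)<c$. We can therefore fix $\varepsilon>0$ with $A_i(g-L_i)\le c$.

These arrivals conform. In a regular contract, let $\bar r=\lim_{t\to\infty}\overline\alpha(t)/t$. Then $\underline\alpha(t)\le\overline\alpha(mt)/m\to\bar rt$ as the integer $m$ grows. So every concave process below $\overline\alpha$ with all slopes at least $\bar r$ conforms. This covers $A_k$ and $\overline\alpha_i$. Bounds on increments are preserved by adding constants and taking minima, which covers $A_i$.

All flows $k\ne i$ pass every server without delay. For flow $i$, set

$$D_i^j(t)=\begin{cases}[A_i^j(t-T_j)-c_j]^+,&t\le g,\\ A_i(t),&t>g.\end{cases}$$

Condition (2) is trivial for $t\le T_j$ and for $t>g$. For $T_j<t\le g$, the cross flows deliver exactly $c_j$ between $t-T_j$ and $t$, so it holds there too.

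Finally, $D_i(g)=[A_i(g-L_i)-c]^+=0$, whereas $A_i(u)>0$ for all $u>0$. Thus $\mathrm{WCD}_i\ge g$. ∎

This sample path never delays a cross flow. In the regimes of Theorem 7, all bursts created inside the network can therefore raise the largest delay by only a constant factor.

### C. The Optimal Constant

For constant-rate flows in pure-latency networks, we can identify the factor exactly. For a bounded, measurable, compactly supported $f\ge0$ on $\mathbb R$, let

$$\Psi f(s)=\sup_{v\le s}\int_v^s\big(f(y)-1\big)\,dy.$$

This is the content of a unit-rate queue fed at rate $f$. It is Lipschitz and compactly supported. The map $\Psi$ is monotone, commutes with shifts, and satisfies $\Psi(\eta f)\le\eta\Psi f$ for $0\le\eta\le1$. For $v\le s$,

$$\int_v^s(f-1)\le\Psi f(s)-\Psi f(v)\le\int_v^s[f-1]^+. \tag{6}$$

We say that $f$ *dies out* if $\Psi^nf=0$ for some $n$. It suffices that some iterate is at most 1.

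**Definition 8.** Let $\varphi_M(s)=M-s$ on $[0,M]$ and $\varphi_M(s)=0$ elsewhere. Define

$$\kappa=\sup\{M:\varphi_M\text{ dies out}\}.$$

**Theorem 9 (Optimal Constant).** *Every pure-latency network with constant-rate flows satisfies $\mathrm{WCD}\le\kappa\zeta$. No smaller constant has this property, even for tandems in which each flow crosses at most two servers.*

*Proof.* *Upper bound.* Theorem 7 covers $\zeta=0$, so we rescale time to have $\zeta=1$. Fix a sample path and let $a_k=(A_k-D_k)/r_k$. If $D_i(t_0)<A_i(u)$ with $u\le t_0$, then $t_0-u<a_i(t_0)$. It therefore suffices to show that $M:=a_i(t_0)\le\kappa$.

Call $c$ a *mixture* if $c(t)=\sum_k\int a_k(t-v)\,\mu_k(dv)$ for non-negative measures $\mu_k$ on $[0,\infty)$ whose masses sum to at most 1. Mixtures vanish on $(-\infty,0]$.

By (2),

$$r_ia_i(s)\le\sum_{j\in P_i}\big(A^j(s)-A^j(s-T_j)\big).$$

For $u\le t$ we also have $A_k^j(t)-A_k^j(u)\le r_k(t-u)+r_ka_k(u)$. Integrating the first inequality, and using (1) and $\zeta_i\le1$, gives

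$$\int_u^t(a_i-1)\le\hat a_i(u):=\sum_{j\in P_i}\sum_{k\in F_j}\frac{r_k}{r_i}\int_0^{T_j}a_k(u-v)\,dv.$$

This holds for every flow $i$. By (4), $\hat a_i$ is a mixture of mass $\zeta_i$. Replacing each $a_k$ by $\hat a_k$ in a mixture $c$ therefore yields a mixture $\hat c$ with

$$\int_u^t(c-1)\le\hat c(u)\qquad(u\le t).$$

In particular, $f(s)\le c(t_0-s)$ for all $s$ implies $\Psi f(s)\le\hat c(t_0-s)$ for all $s$.

Since $D_i$ is non-decreasing, $\varphi_M(s)\le a_i(t_0-s)$. By induction, every $\Psi^n\varphi_M$ vanishes outside $[0,t_0]$. For such functions and $s\ge0$ we have $\Psi f(s)\le\int_0^sf$, so $\Psi^n\varphi_M\le Mt_0^n/n!$. Hence $\varphi_M$ dies out and $M\le\kappa$.

*Optimality.* Let $0<M<\kappa$ and $f_m=\Psi^m\varphi_M$, and choose $n\ge1$ with $f_n=0$. Take a tandem of servers $n-1,\dots,0$, each with latency $T=1/N$. Flow $m\in\{0,\dots,n\}$ has rate $N^m$ and crosses server $m$ and then server $m-1$, as far as these exist. By (4),

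$$\zeta\le T(1+N)+T(1+1/N)=(1+1/N)^2.$$

Choose $t_0$ so large that all the functions $a_m(t)=f_m(t_0-t)$ vanish for $t\le T$. By (6),

$$a_{m+1}(u)-a_{m+1}(t)\ge\int_u^t(a_m-1)\qquad(u\le t). \tag{7}$$

Thus $a_m(t)-a_m(u)\le t-u$ for $m\ge1$, and the same holds for $m=0$ by inspection. So $N^m([t]^+-a_m(t))$ is a process. Let it be the output of flow $m<n$ from server $m$, and let each flow $m\ge1$ pass server $m-1$ without delay.

Server $m$ has backlog $N^ma_m(t)$. For $t\ge T$, by (7), the data that flow $m+1$ brings to it between $t-T$ and $t$ amount to

$$N^{m+1}\big(T+a_{m+1}(t-T)-a_{m+1}(t)\big)\ge N^{m+1}\int_{t-T}^ta_m\ge N^m\big(a_m(t)-T/2\big).$$

Flow $m$ brings another $N^mT$, so (2) holds. Since $D_0(t_0)=t_0-M$, we get $\mathrm{WCD}\ge M$. Now let $N\to\infty$ and $M\to\kappa$. ∎

**Proposition 10.** $3<\kappa\le3.04$.

*Proof.* Write $f_m=\Psi^m\varphi_M$ and $p_m=\max f_m$.

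*Upper estimate.* Let $m\ge1$ and $p_m=f_m(s_0)>1$. Near $s_0$ we have $f_m'=f_{m-1}-1$, so $f_{m-1}(s_0)=1$. The function $f_{m-1}(s)+s$ is non-decreasing. Hence (6) gives $f_m(s_0+y)\ge p_m-y^2/2$ for all real $y$, and

$$p_{m+1}\ge\int[p_m-1-y^2/2]^+\,dy=\tfrac{4\sqrt2}3(p_m-1)^{3/2}.$$

For $M=3.04$ we have $p_1=(M-1)^2/2>2.08$. Since $\frac{4\sqrt2}3(1.08)^{3/2}>2.08$, all later peaks exceed 2.08 as well. By monotonicity, $\kappa\le3.04$.

*Lower estimate.* Let $M=3$. Put $\chi(y)=y^2/2$ for $y\le1$ and $\chi(y)=y-1/2$ for $y\ge1$. Integration gives

$$f_1(2+y)=[2-\chi(y)]^+.$$

The function $f_2$ is non-decreasing up to $s=3.5$, where it equals $p_2=\frac{23}{24}+\frac{2\sqrt2}3<1.902$. For $y\ge-1.45$,

$$f_2(3.5+y)=[q(y)]^+,\qquad q(y)=p_2-\chi(y)+\tfrac16\big([-y-\tfrac12]^+\big)^3.$$

As $q(-1.45)<1$, setting $f_2$ to zero on $(-\infty,2.05)$ does not change $\Psi f_2$. Call the truncated function $\tilde f$.

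Consider the difference $2-\chi(y+0.05)-q(y)$. For $y\ge-1/2$ it is at least $0.048$, because $\chi'\le1$. On $[-1.45,-1/2]$ it is concave, and at the left end it exceeds $0.026$. It is thus at least $0.02$ for all $y\ge-1.45$. Since $f_1\le2$, we obtain $\tilde f(s)\le0.99\,f_1(s-1.45)$.

Applying $\Psi$ repeatedly gives $f_{m+1}(s)\le0.99\,f_m(s-1.45)$ for all $m\ge2$. Hence $\Psi^n\varphi_3=0$ for some $n$.

Finally, $\|\Psi f-\Psi\bar f\|_\infty\le\|f-\bar f\|_1$, and for $M\le4$ the first $n$ iterates have supports in a common bounded interval. So $\Psi^n\varphi_M\le1$ for $M$ slightly above 3, and $\kappa>3$. ∎

## IV. Deadlines That All Flows Can Meet

We now let the designer choose the contracts. A contract is *live* if some conforming process has $\limsup_{t\to\infty}A(t)/t>0$. It need not be regular.

**Definition 11 (Feasible Deadlines).** A positive vector $d$ is *feasible* if, for every $\varepsilon>0$, there are live contracts with $\mathrm{WCD}_i\le d_i+\varepsilon$ for all $i$. The *spread* $\Gamma\ge1$ of $d$ is the largest ratio $d_i/d_k$ over flows that share a server.

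No throughput is prescribed, so the designer may choose small rates. A network is a *source tree* if any two paths that contain the same server coincide from their beginnings up to that server. For constant-rate flows, we write $y_j=\sum_{k\in F_j}r_k$.

**Lemma 12 (Per-Flow Bounds).** *Let all flows have constant rates.*

*(a) In a pure-latency network, for any positive vector $d$, all flows satisfy $\mathrm{WCD}_i\le\mu d_i$, where*

$$\mu=\max_i\frac{2}{r_id_i^2}\sum_kK_{ik}r_k(d_i+d_k).$$

*(b) In a source tree with $y_j\le R_j$ for all $j$, $\mathrm{WCD}_i=(Kr)_i/r_i$.*

*Proof.* (a) Let $m=\max_kw_k/d_k$ be attained by flow $i$. If $w_i\le L_i$, then $m\le L_i/d_i\le\mu$. Otherwise, Lemma 5 with $t-u\to w_i$ gives

$$\tfrac12r_i(md_i-L_i)^2\le m\sum_{k\ne i}K_{ik}r_k(d_i+d_k).$$

The left side is at least $\frac12r_im^2d_i^2-mK_{ii}r_id_i$, so again $m\le\mu$.

(b) This is a PMOO argument [4]. Number the servers along $P_i$ and put $q_j=\sum_{l\le j}y_lT_l$, with $q_0=0$. Suppose that $A^j(t)\ge y_jt-q_{j-1}$ for all $t$, which is true for $j=1$. As $R_j\ge y_j$, it follows that $D^j(t)\ge y_jt-q_j$.

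All flows at server $j+1$ come from server $j$. Subtracting the remaining flows of $F_j$, for which $D_k^j(t)\le r_kt$ when $t\ge0$, yields the hypothesis for $j+1$. At the last server, the same subtraction gives $D_i(t)\ge r_it-(Kr)_i$. Theorem 7 supplies the matching lower bound. ∎

**Theorem 13 (Feasible Deadlines).** *Consider any network, with finite or infinite service rates. Every feasible vector $d$ satisfies*

$$K\preceq\operatorname{diag}(d). \tag{8}$$

*Conversely, let a positive vector $d$ of spread $\Gamma$ satisfy (8). Then:*

1. *$2(\Gamma^{1/2}+\Gamma^{-1/2})\,d$ is feasible;*
2. *if all $d_i$ are equal, $\kappa d$ is feasible;*
3. *if the network is a source tree, $d$ itself is feasible.*

*In particular, the infimum of the feasible common deadlines lies in $[\lambda_{\max}(K),\,\kappa\lambda_{\max}(K)]$.*

*Proof.* Let $A$ conform to a contract, with $r=\limsup A(t)/t>0$. For $s>0$,

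$$\lfloor t/s\rfloor\,\underline\alpha(s)\le A(t)\le\lceil t/s\rceil\,\overline\alpha(s).$$

Hence $\underline\alpha(s)\le rs\le\overline\alpha(s)$, so every live contract admits a constant-rate process. Applying Theorem 7 to these processes gives $(Kr)_i\le(d_i+\varepsilon)r_i$. Lemma 1 and $\varepsilon\to0$ give (8).

For the converse, take $r$ from Lemma 1. Claim 3 follows from Lemma 12(b) after scaling $r$ down.

We prove Claims 1 and 2 first for infinite service rates. Claim 2 then follows from Theorem 9. For Claim 1, use the rates $\tilde r_i=r_i/\sqrt{d_i}$ and put $\sigma=\Gamma^{1/2}+\Gamma^{-1/2}$. Whenever $K_{ik}>0$, we have $d_i+d_k\le\sigma\sqrt{d_id_k}$. Therefore

$$\sum_kK_{ik}\tilde r_k(d_i+d_k)\le\sigma\sqrt{d_i}\,(Kr)_i\le\sigma\,\tilde r_id_i^2,$$

and Lemma 12(a) applies with $\mu\le2\sigma$.

For finite service rates, multiply the chosen flow rates by a small $\eta>0$. This leaves $\zeta$ and $\mu$ unchanged. Once $U\le1/4$, Theorem 6 bounds all delays by $W=18(\zeta+1)$. By (5),

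$$A^j(t)-A^j(s)\le\eta y_j(t-s+W)\qquad(s\le t),$$

where $y_j$ is the unscaled load. Since $\eta y_j\le R_j$, this implies $G^j(t+e_j)\ge A^j(t)$ for $e_j=\eta y_jW/R_j$.

Every sample path is thus also a sample path of the pure-latency network with latencies $T_j+e_j$. Both $\zeta$ and $\mu$ are continuous in the latencies, so letting $\eta\to0$ completes the proof. ∎

The dependence on the spread in Claim 1 has the right order.

**Theorem 14 (Tightness in the Spread).** *For every integer $N\ge1$, there are a network and a vector $d$ of spread $\Gamma=4N$ that satisfies (8), such that $cd$ is infeasible for all $0<c<\sqrt\Gamma/4$.*

*Proof.* Take servers $0,\dots,N$ with latency 1 and any service rates. Each server has a one-hop *local* flow with deadline 2. Each ordered pair $(p,q)$ of distinct servers has a *transit* flow with that path and deadline $8N$. Local rates $2N$ and transit rates 1 give $y_j=4N$ and $(Kr)_i=d_ir_i$, so (8) holds.

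Now take any live contracts and let all flows send at conforming constant rates. By symmetry, assume that the smallest local rate $\rho$ occurs at server 0. Data pass without delay except as follows.

From time 1 on, each server $p\ge1$ accumulates data of flow $(p,0)$ until it holds $\rho$, and then keeps this backlog. Its local flow ensures (2). At a time $t_0$ when all these backlogs are complete, they start to decrease linearly, reaching zero at $t_0+\sqrt N$.

During this interval, server 0 receives data at rate at least $\rho\sqrt N$. It withholds all local data arriving in the interval and releases them afterwards. Its backlog at $t_0+s$ is $\rho s\le\rho\sqrt N\,(s\wedge1)$, so (2) holds. This local flow therefore has worst-case delay at least $\sqrt N$. Feasibility of $cd$ requires $2c\ge\sqrt N=\sqrt\Gamma/2$. ∎

## V. Patterns of Application

### A. Multistage Fabrics

Consider $\ell\ge2$ stages, each with two pure-latency servers of latency $T>0$. One flow of constant rate 1 runs from each server to each server of the next stage. All paths have two hops. No two flows share more than one server, so PMOO has nothing to merge.

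We first apply [8] hop by hop. Against cross traffic $\gamma_{r,b}$, the residual curve is $\delta_T-(b+rT)$. The hop adds $T+b+rT$ both to the delay bound and to the burst of the flow. The burst $b_l$ of a flow leaving its first server in stage $l$ thus satisfies

$$b_1=2T,\qquad b_l=4T+2b_{l-1}.$$

For the flows that end in the last stage, the delay bound is $2b_{\ell-1}+2T=(3\cdot2^\ell-6)T$. If the stages are closed into a ring, the recursion has no finite non-negative solution.

In contrast, (4) gives $\zeta\le8T$ in all cases. The table lists the bounds on the largest delay in units of $T$.

| Stages | 2 | 4 | 8 | 16 | Ring |
|---|---|---|---|---|---|
| Hop-by-hop use of [8] | 6 | 42 | 762 | 196,602 | no bound |
| Upper bound, Theorem 9 | 12.16 | 24.32 | 24.32 | 24.32 | 24.32 |
| Lower bound, Theorem 7 | 4 | 8 | 8 | 8 | 8 |

The existing analysis is better for very shallow fabrics. Its exponential growth, however, does not reflect the behavior of the network.

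### B. Padding at a Shared Server

A sporadic flow can acquire a minimal arrival curve by sending dummy data. At a single server $\beta_{R,T}$, every entry of $K$ equals $T$. Theorem 13 then says that $d$ is feasible exactly if it satisfies the Kraft-type inequality

$$\sum_i\frac{T}{d_i}\le1.$$

By Lemma 12(b), a constant-rate flow meets its deadline exactly if it supplies at least the fraction $T/d_i$ of the total traffic, provided that this total is at most $R$.

For example, let $T=1$ ms. A bulk flow of 10 Mbit/s shares the server with $n$ sensors that have negligible payloads and deadlines of 10 ms. Each sensor must supply a tenth of the traffic, so for $n<10$ the least total rate is $10/(1-n/10)$ Mbit/s. Five sensors raise the load to 20 Mbit/s, and nine raise it to 100 Mbit/s. Ten sensors cannot be accommodated with any live contracts or any service rate.

## VI. Conclusion

All flows of a network can replace strictness by minimal arrival curves at once, but they compete for the latency they share. With freely chosen rates, the best common deadline is $\lambda_{\max}(K)$ up to a factor of at most 3.04, and on source trees the feasible deadlines are exactly those with $K\preceq\operatorname{diag}(d)$. For given regular contracts and low path utilization, the curves at the sources determine the largest worst-case delay up to a constant, whatever the topology.

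Some questions remain open. Our general tightness result concerns the largest delay in the network, and does not hold flow by flow. We have not shown that the factor 5 or the utilization threshold $1/2$ is optimal. The constant $\kappa$ is optimal for given constant rates, but a smaller one might suffice when the rates are optimized.

## References

[1] R. L. Cruz, "A calculus for network delay," Parts I and II, *IEEE Trans. Inf. Theory*, vol. 37, no. 1, 1991.

[2] J.-Y. Le Boudec and P. Thiran, *Network Calculus*. Springer, 2001.

[3] A. Bouillard, M. Boyer, and E. Le Corronc, *Deterministic Network Calculus: From Theory to Practical Implementation*. Wiley-ISTE, 2018.

[4] J. B. Schmitt, F. A. Zdarsky, and I. Martinovic, "Improving performance bounds in feed-forward networks by paying multiplexing only once," *MMB*, 2008.

[5] A. Bouillard, L. Jouhet, and E. Thierry, "Tight performance bounds in the worst-case analysis of feed-forward networks," *IEEE INFOCOM*, 2010.

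[6] A. Bouillard, "Stability and performance guarantees in networks with cyclic dependencies," arXiv:1810.02623, 2018.

[7] A. Charny and J.-Y. Le Boudec, "Delay bounds in a network with aggregate scheduling," *QofIS*, 2000.

[8] A. Hamscher, V.-C. Constantin, and J. B. Schmitt, "Extending network calculus to deal with partially negative and decreasing service curves," arXiv:2403.18042, 2024.

[9] A. Hamscher, "Using minimal arrival curves to derive per-flow performance bounds in tandems with complex interference," *MMB*, 2024.

[10] A. Hamscher, L. Wildberger, and J. Schmitt, "Per-flow performance guarantees in networked systems with complex feedback structures," *ECRTS*, 2025.

[11] V.-C. Constantin, P. Nikolaus, and J. B. Schmitt, "Enabling residuation of stochastic min-plus servers using minimum arrival bounds," *IFIP Networking*, 2026.

[12] A. Bouillard, "Sub-additive service curves in the Network Calculus analysis," arXiv:2604.18370, 2026.

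[13] J. Zander, "Performance of optimum transmitter power control in cellular radio systems," *IEEE Trans. Veh. Technol.*, vol. 41, no. 1, 1992.
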